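# Prior Shift Estimation from Positive Unlabeled Data with an Exactly Normal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive unlabeled data under label shift, a kernel embedding gives an estimator of the target class prior with a calculable error bound. We ask whether the *distribution* of the error can be known exactly when nothing is known about the two classes. This is impossible with a fixed sample size. With a random sample size, we construct an estimator whose error is exactly $\mathcal N(0,\sigma^2)$ for every pair of distinct class distributions. We also find the price of exactness. As $\sigma\to0$, the smallest expected sample size is $(C_\infty+o(1))/\sigma^2$, where $C_\infty$ is given by a Kullback–Leibler formula and can exceed the efficient variance $V$ by any factor. If the prescribed normal law is contaminated with weight $e^{-1/\sigma}$, the constant drops to $V$. We determine the whole transition between these two cases. In particular, exact unbiasedness and exact fixed-width confidence intervals are compatible with full efficiency.

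## 1 INTRODUCTION

In positive unlabeled (PU) learning one observes a sample from the positive class $P_+$ and a sample from a population $P$ with class prior $\pi$. Under label shift there is also an unlabeled sample from a target population $P'$, which has the same classes and a different prior $\pi'$. Mielniczuk, Rejchel and Teisseyre (2026) estimate $\pi'$ by matching kernel mean embeddings $\Phi$. For a kernel bounded by $M$, samples of size at least $N$ and small $\delta$, their estimator TCPU satisfies

$$|\hat\pi'-\pi'|\le \frac{4\sqrt{M\log(1/\delta)/N}}{\|\Phi(\hat P)-\Phi(\hat P_+)\|}\tag{1}$$

with probability at least $1-3\delta$.

The right-hand side of (1) is observable, so the data indicate how many observations a given accuracy requires. This suggests a stronger goal. *Can we choose the sample size so that $\hat\pi'-\pi'$ has a prescribed law, whatever the classes are? If so, how many observations does this take?* Such an estimator would be unbiased, and its confidence intervals and $p$-values would be exact at every level. The available guarantees for label shift are either conservative or asymptotic.

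The main contribution of this work is an answer to both questions, with sharp constants. A single procedure is optimal at every pair of classes and every $\pi'\in(0,1)$, without smoothness, dimension or separation conditions. When its error is exactly normal, it asymptotically needs at most a quarter of the observations that (1) requires for the same interval. The proof starts from an unbiased but signed estimate of the desired output density. Its negative part is exponentially small, and a rarely executed correction removes the effect of that part exactly.

## 2 LABEL SHIFT AND EXACT ESTIMATORS

Let $\mathcal X$ be a separable metric space and $K$ a continuous kernel with $K(x,x)\le M$ and feature map $\phi$. We assume that $\Phi(Q)=\int\phi\,dQ$ is injective, as it is for the Gaussian kernel on $\mathbb R^p$. As in the theory of TCPU, the source prior $\pi\in(0,1)$ is known.

A *model* is a triple $\mathbf P=(P_+,P_-,\pi')$ with $P_+\ne P_-$ and $\pi'\in[0,1]$. We put

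$$P=\pi P_++(1-\pi)P_-,\qquad P'=\pi'P_++(1-\pi')P_-,\qquad D=\|\Phi(P)-\Phi(P_+)\|>0 .$$

Data arrive in independent *rounds* $(X,X^+,X')\sim P\otimes P_+\otimes P'$. An estimator may use auxiliary randomness. It stops after an almost surely finite number $N$ of rounds and returns $\hat\pi'\in\mathbb R$.

Let $g_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, $0<\sigma\le1$. An estimator is **$(\sigma,\varepsilon)$-exact** if, in every model, $\hat\pi'-\pi'$ has density

$$(1-\varepsilon)g_\sigma+\varepsilon g_1 .$$

The case $\varepsilon=0$ is exact normality. No estimator with $N$ bounded by a constant is exact. Indeed, as $P_-\to P_+$ in total variation, its output laws for $\pi'=0$ and $\pi'=1$ merge, although they must be fixed distinct translates.

For a bounded function $f$ and $\gamma\in[0,1]$, define

$$\xi_\gamma=(1-\gamma)f(X)+(\gamma-\pi)f(X^+)-(1-\pi)f(X'),\qquad \zeta=f(X)-f(X^+).$$

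The identity underlying TCPU is

$$\mathbb E\xi_\gamma=(\pi'-\gamma)\,\mathbb E\zeta .\tag{2}$$

Below, $C$ denotes absolute constants. The *cost* of a procedure is its expected number of rounds. Subroutines use fresh rounds unless stated otherwise, so their costs add by Wald's identity.

## 3 EXACT ESTIMATION OF THE TARGET PRIOR

### 3.1 From the kernel embedding to an exact estimator

We first need a Bernoulli factory. Call a positive $C^3$ function $F$ on a box *$\Lambda$-smooth*, where $\Lambda\ge1$, if $|\partial^\alpha F|\le\Lambda^{|\alpha|}F$ for $|\alpha|\le3$. Sums of such functions are $\Lambda$-smooth, and products and quotients are $C\Lambda$-smooth. If $F\le1/2$ is $\Lambda$-smooth, so is $1-F$. The next lemma adapts the method of Nacu and Peres (2005) and Holtz et al. (2011).

**Lemma 1.** *Let $h(\cdot\,;x)$, $x\in[0,1]^d$, $d\le2$, be probability densities with respect to a common measure, with every $h(z;\cdot)$ being $\Lambda$-smooth. From independent coins with unknown biases $x_1,\dots,x_d$, one can sample from $h(\cdot\,;x)$ with at most $C\Lambda^2$ flips on average.*

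*Proof.* We suppress $z$. Let $\bar x_n$ be the vector of means of the first $n$ flips of each coin, and put

$$h_n(x)=h(x)-\frac1{2n}\sum_ix_i(1-x_i)\partial_i^2h(x).$$

Smoothness gives $h(y)\le e^{\Lambda\|y-x\|_1}h(x)$. We may therefore differentiate under the integral, and $h_n$ integrates to one.

Given $\bar x_{2n}=y$, the coordinates of $\bar x_n-y$ are independent centered hypergeometric means with variances $y_i(1-y_i)/(2n-1)$. By Hoeffding's inequality they are sub-Gaussian on the scale $n^{-1/2}$. For $n\ge\Lambda^2$, Taylor's formula gives

$$\big|\mathbb E[h_n(\bar x_n)\mid \bar x_{2n}=y]-h_{2n}(y)\big|\le C(\Lambda^2/n)^{3/2}h(y).$$

Let $n_k=2^kn_0$ and $e_k=2^{-3(k+1)/2}$, so that $e_{-1}=1$. For $k\ge0$ put

$$d_k=(1-e_k)h_{n_k}(\bar x_{n_k})-(1-e_{k-1})\,\mathbb E[h_{n_{k-1}}(\bar x_{n_{k-1}})\mid\bar x_{n_k}],$$

the second term being absent for $k=0$. If $n_0$ is a large enough multiple of $\Lambda^2$, then $h_{n_k}\ge h/2$, and the Taylor bound gives $d_k\ge0$. The function $d_k$ is computable from the flips and has integral $e_{k-1}-e_k$.

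Choose $k$ with probability $e_{k-1}-e_k$, flip each coin $n_k$ times, and sample from the normalized $d_k$. By telescoping, the output has density $\sum_k\mathbb Ed_k=h(x)$. The mean number of flips is $d\sum_k(e_{k-1}-e_k)n_k\le Cn_0$. ∎

The population version of TCPU expresses $\pi'$ as a ratio of two expectations with a *positive* denominator. This suffices to produce a coin whose bias depends on $\pi'$ alone, even though no lower bound on $D$ is known.

**Lemma 2.** *There is a procedure that, in every model $\mathbf P$, has finite cost $\chi=\chi(\mathbf P)\ge1$ and returns $W\in\{-40,40\}$ with $\mathbb EW=\pi'$.*

*Proof.* From two rounds, form the scalar products of $(\phi(X_1)-\phi(X_1^+))/(4M)$ with

$$\phi(X_2)-\phi(X_2^+)\qquad\text{and}\qquad\phi(X_2)-\pi\phi(X_2^+)-(1-\pi)\phi(X_2').$$

They lie in $[-1,1]$ and have means $v=D^2/(4M)$ and $u=\pi'v$. Random rounding, with fresh rounds for each flip, gives independent $\pm1$ coins with these means.

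For $j=1,2,\dots$, flip the $v$-coin $100\cdot8^j$ times. Let $J_0$ be the first $j$ at which the average exceeds $2^{-j}$. If $2^{-l}<v\le2^{1-l}$, Hoeffding's inequality gives

$$\Pr(|J_0-l|\le1)\ge\tfrac12,\qquad \Pr(J_0>j)\le \exp(-2^j)\quad\text{for } j>l.$$

Obtain $J$ by subtracting from $J_0$ a uniform element of $\{-1,0,1,2,3\}$, and let $s_j(v)=\Pr(J=j)$. Then $s_j(v)\ge1/10$ whenever $2^jv\in[1/2,2]$. The event $\{J=j\}$ involves at most $C8^j$ flips, so the $i$th derivative of $s_j$ is bounded by $(C8^j)^i$.

Fix a smooth $\tau\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}\tau(2^jv)=1$ on $(0,1]$. Fix a smooth compactly supported $\lambda$ with $|\lambda|\le2$ and $\lambda(y)=y$ on $[0,1]$. If $J<0$, toss a fair coin. If $J=j\ge0$, toss a coin with bias

$$\frac12+\frac{\lambda(u/v)\,\tau(2^jv)}{80\,s_j(v)},$$

where the fraction is zero off the support of $\tau(2^j\cdot)$. This function of $(u,v)\in[-1,1]^2$ takes values in $[1/4,3/4]$, and both it and its complement are $C8^j$-smooth. Lemma 1 supplies the coin at cost $C64^j$, which is summable against the law of $J$. The overall probability of heads is $1/2+\pi'/80$. Return $40$ for heads and $-40$ for tails. ∎

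**Remark 1.** Let $h(\cdot\,;t)$, $|t|\le40$, be densities on $\mathbb R$ such that $h(z;t)\le\Lambda e^{-|z|}$ and $h(z;\cdot)$ is $\Lambda(1+|z|)$-smooth. Then $h(\cdot\,;\pi')$ can be sampled at cost $C\Lambda^3\chi$. Propose $z$ from the density $e^{-|z|}/2$ and, using Lemmas 1 and 2, accept it with probability $h(z;\pi')e^{|z|}/(2\Lambda)$. A trial costs $C\Lambda^2\chi$ and succeeds with probability $1/(4\Lambda)$. In particular, exact estimators of cost $C\chi\sigma^{-6}$ exist.

### 3.2 The optimal expected sample size

Fix a model with $0<\pi'<1$. If $\mathbb E\zeta=1$, solving the empirical version of (2) gives a ratio estimator with asymptotic variance $\operatorname{Var}\xi_{\pi'}$. To first order, TCPU is the case $f\propto\Phi(P)-\Phi(P_+)$. The efficient variance is

$$V=\min\{\operatorname{Var}\xi_{\pi'}:\ f\text{ bounded},\ \mathbb E\zeta=1\}.$$

The information in one round against the value $\gamma$ is

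$$I(\gamma)=\inf_{Q_+,Q_-}\Big\{\mathrm{KL}\big(P\,\|\,\pi Q_++(1-\pi)Q_-\big)+\mathrm{KL}(P_+\|Q_+)+\mathrm{KL}\big(P'\,\|\,\gamma Q_++(1-\gamma)Q_-\big)\Big\},$$

where the infimum is over all pairs of probability measures. Put $C_0=V$ and

$$C_\kappa=\sup_{\gamma\in[0,1],\ \gamma\ne\pi'}\frac{\min\{(\gamma-\pi')^2/2,\ \kappa\}}{I(\gamma)},\qquad 0<\kappa\le\infty .$$

The following results are proved in the supplement.

**Lemma 3.** *(i) The minimum defining $V$ is attained and positive. As $x\to0$ we have $I(\pi'+x)\ge(1+o(1))x^2/(2V)$, with equality for at least one sign of $x$.*

*(ii) $C_\kappa$ is nondecreasing and right-continuous in $\kappa$, including at $0$. Moreover, $C_\infty\le2M/D^2$ for every kernel bounded by $M$.*

In both theorems, $\varepsilon=\varepsilon(\sigma)\to0$ and $\sigma^2\log(1/\varepsilon)\to\kappa\in[0,\infty]$ as $\sigma\to0$. The choice $\varepsilon=0$ corresponds to $\kappa=\infty$.

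**Theorem 1.** *There are $(\sigma,\varepsilon)$-exact estimators, of finite cost in every model, such that in every model with $0<\pi'<1$,*

$$\lim_{\sigma\to0}\sigma^2\,\mathbb EN=C_\kappa .$$

**Theorem 2.** *Every family of $(\sigma,\varepsilon)$-exact estimators satisfies $\liminf_{\sigma\to0}\sigma^2\,\mathbb EN\ge C_\kappa$ in every model with $0<\pi'<1$.*

Only the sample size is treated asymptotically. The error law is exact for each $\sigma$. The two ends of the range of $\kappa$ deserve comment.

For $\varepsilon=e^{-1/\sigma}$ we have $\kappa=0$. The estimator is unbiased, and it gives an interval of prescribed half-width $w$ and coverage exactly $1-\alpha$ at cost $(1+o(1))z_{\alpha/2}^2V/w^2$ as $w\to0$. The normal approximation would recommend the same sample size to someone who knew both $V$ and the best $f$.

For $\varepsilon=0$ the cost is governed by $C_\infty$. An interval of half-width $w$ and coverage $1-3\delta$ then costs at most $(4+o(1))M\log(1/\delta)/(wD)^2$, by Lemma 3(ii) and $z_{3\delta/2}^2\le2\log(1/\delta)$. The corresponding constant in (1) is 16. This comparison holds for every kernel.

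## 4 RELATED WORK

### 4.1 Inference on a shifted prior

Efficient estimation of mixture proportions from labeled samples goes back to Hall and Titterington (1984). Vaz et al. (2019) derive the limit law of ratio estimators, and Tian et al. (2023) give a semiparametric treatment. Conservative finite-sample bounds for kernel methods appear in Iyer et al. (2014) and, for PU data, in (1). Tasche (2019) examines the coverage of approximate intervals by simulation. For a bounded mean, efficient intervals with at least nominal coverage are studied by Ming et al. (2026).

### 4.2 Exact estimation and simulation

Stein (1945) obtained a known error law for a normal mean by two-stage sampling. Huber (2017) obtained a known law for the relative error of a Bernoulli mean. These are the closest results in spirit, and both are parametric. The nonparametric procedure of Chow and Robbins (1965) has only asymptotic coverage. The obstruction to a fixed sample size is of the type described by Gleser and Hwang (1987). Andrews and Armstrong (2017) use a denominator of known sign to estimate a ratio of normal means without bias.

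We borrow several tools: Bernoulli factories (Keane and O'Brien, 1994), the Bernoulli race (Dughmi et al., 2017) and the Poisson product estimator (Beskos et al., 2006). Lou et al. (2024) use positive parts of signed kernels for approximate reductions between models. Theorem 2 is a standard change of measure; see Mendo (2019) for information bounds on factories. Our main contribution is Theorem 1, which attains that bound in all models at once. We know of no earlier distribution-free estimator of a shifted prior with a known error law.

## 5 EXAMPLES

**Separated classes.** Taking $Q_+=Q_-=(P+P_++P')/3$ gives $I(0)\le3\log3$, so $C_\infty\ge\pi'^2/(6\log3)$ in every model. If $P_+$ and $P_-$ are mutually singular, a multiple of the class indicator gives

$$V\le\pi'(1-\pi')+\frac{\pi(1-\pi')^2}{1-\pi}.$$

Hence $C_\infty/V\to\infty$ as $\pi'\to1$. Exact normality can be arbitrarily more expensive than an exact law within $e^{-1/\sigma}$ of normal.

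**Overlapping classes.** Let $\mathcal X=\{-1,1\}$, let $P_\pm$ have means $\pm s$, and let $s\to0$. Put

$$\Delta=2s(1-\pi),\qquad S(\gamma)=(1-\gamma)^2+(\gamma-\pi)^2+(1-\pi)^2.$$

Then $V\sim S(\pi')/\Delta^2$. By (2), the mean vectors of models with prior $\gamma$ lie in a plane at distance $|\gamma-\pi'|\Delta/\sqrt{S(\gamma)}$ from the true mean vector. Pinsker's inequality bounds $I(\gamma)$ below by half the squared distance. For small $s$ the orthogonal projection is feasible and attains this bound up to a factor $1+O(s^2)$. Since $S$ is largest at $0$,

$$C_\infty/V\to S(0)/S(\pi').$$

For $\pi=\pi'=1/2$, exact normality triples the sample size.

## 6 CONCLUSIONS AND FUTURE WORK

The target prior can be estimated from PU data with a known error law and no knowledge of the classes. To first order this costs nothing, unless the prescribed law makes errors of constant size exponentially unlikely in $\sigma^{-2}$. In that case the constant is $C_\kappa$. Our construction is randomized and has large lower-order terms, and we make no claim about its performance at moderate sample sizes. A practical version and the second-order term of the optimal cost remain open.

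# Supplementary Materials

## A Proofs

Write $\nu=P_++P_-$ and $p_\pm=dP_\pm/d\nu$. Fix a refining sequence of finite partitions of $\mathcal X$ that generates the Borel sets. For a model $\mathbf Q$, let $\Pi_k(\mathbf Q)$ list the probabilities of the cells of the $k$th partition under its three observed distributions. Distances between such vectors are in the maximum norm, and their KL divergence is the sum of the three divergences.

### A.1 Proof of Lemma 3

(i) Put $c_0=1-\pi'$, $c_1=\pi'-\pi$ and $c_2=1-\pi$. The constraint $\mathbb E\zeta=1$ fixes $P_-f-P_+f$. Under this constraint, the law of total variance gives

$$\operatorname{Var}\xi_{\pi'}=\min_a\int(f-a)^2(w_+p_++w_-p_-)\,d\nu+\text{const},$$

where $w_+=c_0^2\pi+c_1^2+c_2^2\pi'>0$ and $w_-=c_0^2(1-\pi)+c_2^2(1-\pi')>0$. By the Cauchy–Schwarz inequality, a minimizer is

$$f\propto\frac{p_--p_+}{w_+p_++w_-p_-}.$$

Since $p_++p_-=1$, this is a bounded Lipschitz function of $p_-$. It is not $P'$-almost surely constant, so $V>0$. We use this $f$ in the rest of (i).

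Let $\gamma=\pi'+x$. Under any competitor in the definition of $I(\gamma)$, the variable $1-x\xi_\gamma/V$ has mean one, and for small $x$ it is positive. The variational formula for KL and (2) give

$$I(\gamma)\ge\mathbb E_{\mathbf P}\log(1-x\xi_\gamma/V)=\frac{x^2}{2V}+O(|x|^3).$$

For the reverse inequality, put $s_0=c_0(f-Pf)$, $s_1=c_1(f-P_+f)$ and $s_2=c_2(f-P'f)$. The first-order condition for $f$ is

$$c_0s_0P+c_1s_1P_++c_2s_2P'=V(P-P_+).$$

Let $h=x/V$, $Q=(1+hs_0)P$, $Q_+=(1+hs_1)P_+$ and $Q_-=(Q-\pi Q_+)/(1-\pi)$. The density of $(1-\pi)Q_-$ is

$$(1-\pi)p_-(1+hs_0)+h\pi p_+(s_0-s_1).$$

Here $s_0-s_1=F(p_-)$ with $F$ Lipschitz. Choose the sign of $h$ so that $hF(0)\ge0$. The density is then at least $p_-(1-\pi-O(|h|))$, so $Q_-$ is a probability measure for small $|h|$.

The target distribution of this competitor satisfies $c_2Q'=c_0Q+c_1Q_+-x(Q-Q_+)$. By the first-order condition and $0<\pi'<1$, we have $dQ'/dP'=1-hs_2+O(h^2)$ uniformly. The three divergences therefore sum to $h^2V/2+O(|h|^3)$, as required.

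(ii) Take $f=(\Phi(P)-\Phi(P_+))/D$, so that $|f|\le\sqrt M$ and $\mathbb E_{\mathbf P}\zeta=D$. The squared coefficients in $\xi_\gamma$ sum to at most 2. Under a competitor with prior $\gamma$, Hoeffding's lemma thus gives $\log\mathbb Ee^{y\xi_\gamma}\le My^2$. The variational formula yields

$$I(\gamma)\ge(\gamma-\pi')^2D^2/(4M).$$

This proves the bound on $C_\infty$. It also shows that values of $\gamma$ bounded away from $\pi'$ contribute $O(\kappa)$ to $C_\kappa$. Together with (i), this gives $C_\kappa\downarrow V$ as $\kappa\downarrow0$. Finally, $C_\kappa\le C_{\kappa'}\le(\kappa'/\kappa)C_\kappa$ for $0<\kappa<\kappa'$. ∎

### A.2 Proof of Theorem 1

We first tune an estimator to one model while keeping it exact in all models. The following result is proved in Section A.3.

**Proposition 1.** *Fix a model $\mathbf P$ with prior $\theta\in(0,1)$, and fix $\kappa\in(0,\infty]$, $c>C_\kappa(\mathbf P)$ and $\iota\in(0,1]$. There are $k$, $s>0$, $A<\infty$ and, for each $\sigma\le1$, a $(\sigma,e^{-\kappa/\sigma^2})$-exact estimator such that:*

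*(a) $\mathbb E_{\mathbf Q}N\le A\chi(\mathbf Q)\sigma^{-A}$ for every model $\mathbf Q$;*

*(b) $\sigma^2\mathbb E_{\mathbf Q}N\le c+(\iota+A\sigma)\chi(\mathbf Q)$ whenever $\|\Pi_k(\mathbf Q)-\Pi_k(\mathbf P)\|\le s$.*

Apply it to all admissible $\mathbf P$ and all rational $c,\iota$, with exponent $\kappa'$ either infinite or rational and greater than the $\kappa$ of the theorem. For each $(k,\kappa',c,\iota)$, the union of the open balls with centers $\Pi_k(\mathbf P)$ and radii $s/4$ is covered by countably many of them. We obtain a countable list of estimators, indexed by $j$, with parameters $k_j,\kappa_j,c_j,\iota_j,s_j,A_j$. We may assume that the $A_j$ increase and that (a) also bounds the cost in Remark 1.

Take a pilot sample of $\lceil1/\sigma\rceil$ rounds. Also run Lemma 2 $\lceil1/\sigma\rceil$ times, and let $\hat\chi$ be the average number of rounds it used. Then $\mathbb E|\hat\chi-\chi|\to0$.

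Call the pilot *good* if, for each $j\le j(\sigma)$, its cell frequencies are within $s_j/4$ of their expectations. By Hoeffding's inequality, we can let $j(\sigma)\to\infty$ so slowly that, uniformly over models,

$$A_{j(\sigma)}\sigma\to0,\qquad A_{j(\sigma)}\sigma^{-A_{j(\sigma)}}\Pr(\text{pilot not good})\to0 .$$

Call $j\le j(\sigma)$ *eligible* if $e^{-\kappa_j/\sigma^2}\le\varepsilon$ and the pilot frequencies are within $s_j/2$ of the $j$th center. Choose an eligible $j$ minimizing $c_j+\iota_j\hat\chi$. With probability $(1-\varepsilon)/(1-e^{-\kappa_j/\sigma^2})$ run estimator $j$, and otherwise sample $\mathcal N(\pi',1)$ by Remark 1. If no index is eligible, sample the required law by Remark 1. Conditionally on the pilot, this procedure is $(\sigma,\varepsilon)$-exact. Its cost is finite by (a).

Now fix a model with $0<\pi'<1$ and a number $\eta>0$. By Lemma 3(ii), some index $i$ has $c_i+\iota_i\chi\le C_\kappa+\eta$ and a center within $s_i/4$ of the true cell probabilities. For small $\sigma$ and a good pilot, $i$ is eligible and (b) applies to every eligible index. The chosen index then satisfies

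$$c_j+\iota_j\chi\le C_\kappa+\eta+2|\hat\chi-\chi|.$$

The pilot, the bad pilots and the $\mathcal N(\pi',1)$ branch together contribute $o(\sigma^{-2})$ to the cost. Hence $\limsup\sigma^2\mathbb EN\le C_\kappa$, and Theorem 2 gives the limit. ∎

### A.3 Proof of Proposition 1

By Remark 1 it suffices to treat small $\sigma$. The data come from an arbitrary model $\mathbf Q$ with prior $t$. The constant $A$ may increase from line to line. Neither $A$ nor the threshold for "small $\sigma$" depends on $\mathbf Q$.

We call a cost *polynomial* if it satisfies (a), and a quantity *negligible* if it is at most $Ae^{-1/(A\sigma^2)}$. We call $\mathbf Q$ *near* if it satisfies the condition in (b). Put $\varepsilon=e^{-\kappa/\sigma^2}$. The required output density is

$$\rho(z)=(1-\varepsilon)g_\sigma(z-t)+\varepsilon g_1(z-t).$$

Steps 1–3 share one sequence of *main* rounds. All copies of $W$ use other rounds.

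**Step 1: an unbiased variable of small variance.** Since $V\le C_\kappa<c$, martingale convergence gives $\eta>0$ and a function $f$, constant on the cells of some partition, with

$$\mathbb E_{\mathbf P}\zeta=1,\qquad \operatorname{Var}_{\mathbf P}\xi_\theta<(1-3\eta)c.$$

Average $\xi_\theta$ and $\zeta$ over $m=\ell^2$ main rounds, average $\ell$ copies of $W$, and set

$$U=\bar\xi_\theta+(\bar W-\theta)(1-\bar\zeta).$$

Then $|U|\le A$, and (2) gives $\mathbb E_{\mathbf Q}U=t-\theta$ in every model. Moreover, $m\mathbb E_{\mathbf P}U^2=\operatorname{Var}_{\mathbf P}\xi_\theta+O(1/\ell)$. Fix $\ell\ge c/\iota$ so large that

$$m\,\mathbb E_{\mathbf Q}U^2<(1-3\eta)c\tag{3}$$

holds at $\mathbf Q=\mathbf P$. Both $t=\theta+\mathbb E\xi_\theta/\mathbb E\zeta$ and $\mathbb EU^2$ are continuous functions of the cell probabilities near those of $\mathbf P$. Thus (3) holds for all near $\mathbf Q$ when $s$ is small.

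**Step 2: a signed density.** Let $U_1,U_2,\dots$ come from successive batches and put $\beta=m\sigma^2/c$. Define $a_i=\beta_iU_i$, where

$$\beta_i=\begin{cases}\beta&\text{if }\sum_{j<i}a_j^2\le(1-2\eta)\sigma^2,\\ \beta i^{-2/3}&\text{otherwise.}\end{cases}$$

For all data, $|a_i|\le A\sigma^2$ and $\sum_ia_i^2\le(1-2\eta)\sigma^2+A\sigma^4\le(1-\eta)\sigma^2$.

Let $E_i$ be independent standard exponential variables, and let $L$ be the largest $i\ge0$ with $\sum_{j\le i}\beta_jE_j\le1$. Only $L$ batches are needed to compute

$$q(z)=\prod_{i\le L}\Big(1-a_i\frac d{dz}\Big)\,g_\sigma(z-\theta).$$

The Fourier transform of $q$ at $y$ is $e^{\mathrm iy\theta-\sigma^2y^2/2}\prod_{i\le L}(1+\mathrm iya_i)$, whose modulus is at most $e^{-\eta\sigma^2y^2/2}$. Lemma 4 (given below) and Fourier inversion yield

$$\mathbb E_{\mathbf Q}\,q(z)=g_\sigma(z-t).\tag{4}$$

Apply Lemma 5 to the numbers $a_i/\sigma$. It gives a constant $R>0$ such that, with $\omega=e^{-R^2/\sigma^2}$, for all data,

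$$\int q=1,\qquad |q|\le A/\sigma,\qquad \sup q^-\le\omega^8,\qquad\int q^-\le\omega^8 .\tag{5}$$

Next we bound $L$. Since $\beta_i\ge\beta i^{-2/3}$, we have $\Pr(L\ge j)\le\Pr(E_1+\dots+E_j\le j^{2/3}/\beta)$. Hence $\mathbb EL^2\le A\beta^{-6}$, and $q$ has polynomial cost.

Let $L_0$ be the Poisson$(1/\beta)$ count obtained when every $\beta_i$ equals $\beta$. Then $L=L_0$ unless $\beta^2\sum_{i\le L_0}U_i^2>(1-2\eta)\sigma^2$. For near $\mathbf Q$ this event has negligible probability, by (3) and the Chernoff bound for a compound Poisson sum with bounded jumps. By the Cauchy–Schwarz inequality, near models satisfy

$$\mathbb E|L-1/\beta|\le A/\sigma.\tag{6}$$

**Step 3: a test against distant priors.** Define $I_k(\gamma)$ as $I(\gamma)$ for $\mathbf P$, using only the cells of the $k$th partition. Extend any competitor from the cells to $\mathcal X$ by spreading its mass within each cell proportionally to $\nu$, and arbitrarily on $\nu$-null cells. For a true density $p\le1$, this increases the divergence by

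$$\int (p\log p-p_k\log p_k)\,d\nu,$$

where $p_k$ is the cell average of $p$. This quantity does not depend on the competitor and tends to zero. Thus $I_k\ge I-o(1)$ uniformly in $\gamma$.

Put $H(x)=\min(x^2/2,\kappa)$ and $4d=(c/C_\kappa-1)H(R)>0$. For $|\gamma-\theta|\ge R$ we have $cI(\gamma)\ge H(|\gamma-\theta|)+4d$. Refine the partition of Step 1 so that the same bound holds for $I_k$ with $3d$ in place of $4d$. The competitors on the cells form a compact set, and KL is jointly lower semicontinuous. Hence, for small $s$,

$$c\,\mathrm{KL}(x\,\|\,\Pi_k(\mathbf Q))\ge H(|t-\theta|)+2d\quad\text{if }\ \|x-\Pi_k(\mathbf P)\|\le2s\ \text{ and }\ |t-\theta|\ge R .$$

Let $G$ be the event that the cell frequencies of the first $n=\lceil c/\sigma^2\rceil$ main rounds are within $2s$ of $\Pi_k(\mathbf P)$. There are at most $(n+1)^A$ frequency vectors $x$, and each has probability at most $\exp(-n\,\mathrm{KL}(x\|\Pi_k(\mathbf Q)))$. Therefore

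$$\Pr\nolimits_{\mathbf Q}(G)\le(n+1)^A\exp\big(-[H(|t-\theta|)+2d]/\sigma^2\big)\qquad\text{if }|t-\theta|\ge R.$$

Choose $0<r\le\min(R,1)$ such that $2r^2<\kappa$ and $H(x+r)\le H(x)+d$ on $[0,1]$. Put $\mathcal Z=[\theta-r,\theta+r]$. On $\mathcal Z$ we have $\rho(z)\ge A^{-1}e^{-H(|z-t|)/\sigma^2}$. Together with (5), this gives

$$\mathbb E_{\mathbf Q}[q^+(z)\mathbf 1_G]\le\rho(z)/4\qquad\text{if }z\in\mathcal Z\text{ and }|t-\theta|\ge R.\tag{7}$$

Decrease $s$ so that near models satisfy (3) and $|t-\theta|\le r/2$. For near models, $\Pr(G^c)$ is negligible.

**Step 4: the first stage of the estimator.** Put $w=(1-\varepsilon)(1-\omega)$ and

$$\psi=\Big[1+\exp\frac{(t-\theta)^2-2R^2}{\sigma^3}\Big]^{-1}.$$

As functions of $t\in[-40,40]$, both $\psi$ and $1-\psi$ are $A\sigma^{-3}$-smooth. By Lemmas 1 and 2, a $\psi$-coin has polynomial cost.

By (5), $wq^+\mathbf 1_{\mathcal Z}$ has mass at most one. Draw a proposal from it; with the remaining probability there is no proposal. If there is a proposal and $G$ holds, return it. If there is a proposal and $G$ fails, toss a $\psi$-coin and return the proposal on heads. In all other cases go to the second stage.

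The first stage returns values with subprobability density

$$w\mathbf 1_{\mathcal Z}\big[\psi\,\mathbb Eq^++(1-\psi)\,\mathbb E(q^+\mathbf 1_G)\big].$$

By (4), the part of $\rho$ still missing is $b_1-b_2$, where

$$b_1=\rho-w\psi\,g_\sigma(\cdot-t)\mathbf 1_{\mathcal Z},\qquad b_2=w\mathbf 1_{\mathcal Z}\big[\psi\,\mathbb Eq^-+(1-\psi)\,\mathbb E(q^+\mathbf 1_G)\big].$$

Let $v=(1-\psi)+\omega\psi\ge\omega$. On $\mathcal Z$,

$$b_1(z)=(1-\varepsilon)\,v\,g_\sigma(z-t)+\varepsilon g_1(z-t)\ge v\rho(z).\tag{8}$$

We claim that $0\le b_2\le b_1/2$ in every model. By (8), it suffices to bound each of the two terms in the bracket by $v\rho/4$ on $\mathcal Z$. Note that $\rho\ge A^{-1}e^{-2/\sigma^2}$ there.

- The first term is at most $\psi\omega^8$. If $|t-\theta|\le2R$, then $|z-t|\le3R$ and $\rho\ge A^{-1}\omega^{9/2}$. Otherwise $\psi\le e^{-R^2/\sigma^3}$. In both cases the term is at most $\omega\rho/4$.
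- If $|t-\theta|\ge R$, the second term is at most $(1-\psi)\rho/4$ by (7). Otherwise $1-\psi\le e^{-R^2/\sigma^3}$, and the term is at most $\omega\rho/4$ by (5).

This proves the claim.

**Step 5: the second stage.** Repeatedly draw $z$ from $b_1/\int b_1$ and accept it with probability $\frac12(1-b_2(z)/b_1(z))\ge\frac14$. The accepted value has density proportional to $b_1-b_2$. The second stage is reached with probability $\int(b_1-b_2)$, so the final output has density exactly $\rho$. It remains to implement the draw and the acceptance.

*The draw.* The function $b_1$ depends on the model only through $t$. It is a nonnegative combination of $g_1(\cdot-t)$ and the restrictions of $g_\sigma(\cdot-t)$ to $\mathcal Z$ and to the two adjacent half-lines. For one of these three intervals and $|t|\le40$, let $z_*$ be the point of its closure nearest to $t$. On the interval,

$$g_\sigma(z-t)\le g_\sigma(z_*-t)\,e^{-(z-z_*)^2/2}.$$

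Integrating over a subinterval of length $\sigma^2$ at $z_*$ shows that the interval has mass at least $A^{-1}\sigma^2g_\sigma(z_*-t)$. It follows that

$$b_1(z)\Big/\int b_1\le A\sigma^{-2}e^{-|z|}.$$

By (8), $b_1(z)$ is $A\sigma^{-3}(1+|z|)$-smooth in $t$. The last display then makes $\int b_1$ an $A\sigma^{-5}$-smooth function. Remark 1 supplies the draw at polynomial cost.

*The acceptance.* For $z\notin\mathcal Z$ a fair coin suffices. For $z\in\mathcal Z$, write

$$\tilde b=\frac{b_2\,\rho}{b_1}=w\Big[\frac{\psi\omega^8\rho}{b_1}\cdot\mathbb E\frac{q^-(z)}{\omega^8}+\frac{(1-\psi)\rho}{b_1}\cdot\mathbb E\big(q^+(z)\mathbf 1_G\big)\Big].$$

By (8), the two factors in front of the expectations are $A\sigma^{-3}$-smooth functions of $t\in[-40,40]$ with values in $(0,1]$. Lemma 1 gives coins for their halves. A fresh copy of $(q,G)$ and random rounding give coins for the two expectations, the second divided by the bound on $|q|$ in (5). By multiplying, mixing and thinning these coins, we obtain at polynomial cost a coin with bias $\tilde b/B$, for a suitable $B\le A/\sigma$. Lemma 1 also gives a coin with bias $\rho(z)/B$.

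Now repeatedly choose one of these two coins at random and flip it, until a head appears. This takes at most $2B/\rho(z)$ flips on average. The head comes from the first coin with probability

$$x=\frac{\tilde b}{\tilde b+\rho}=\frac{b_2}{b_1+b_2}\le\frac13 .$$

The required acceptance probability is $\frac12(1-x/(1-x))$. Extend this function smoothly from $[0,1/3]$ to $[0,1]$, with values in $[1/8,3/4]$. Lemma 1 produces the acceptance coin from at most $C$ such races on average.

**Step 6: the total cost.** The second stage is reached with probability at most $\int b_1$ and needs at most four trials on average. Its contribution to the cost is therefore at most

$$A\chi(\mathbf Q)\sigma^{-A}\Big[\int b_1+\int_{\mathcal Z}\frac{b_1}\rho\Big].$$

The bracket is at most 3 because $b_1\le\rho$. The first stage also has polynomial cost, which proves (a).

Suppose that $\mathbf Q$ is near. Then $\varepsilon$, $v$ and the mass of $g_\sigma(\cdot-t)$ outside $\mathcal Z$ are negligible. On $\mathcal Z$ we have $b_1/\rho\le v+2\varepsilon e^{2r^2/\sigma^2}$, which is negligible because $2r^2<\kappa$. So the bracket is negligible, as is the probability of tossing the $\psi$-coin in Step 4.

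What remains is $\max(n,mL)$ main rounds and $\ell L$ copies of $W$. By (6), their cost is at most

$$\frac c{\sigma^2}+\frac{c\,\chi(\mathbf Q)}{\ell\sigma^2}+\frac{A\chi(\mathbf Q)}\sigma .$$

Since $c/\ell\le\iota$, this proves (b). ∎

### A.4 Proof of Theorem 2

We use Wald's information inequality (see Kaufmann et al., 2016). If a procedure stops almost surely under $\mathbf P$ and $\mathbf Q$, the KL divergence between its two output laws is at most $\mathbb E_{\mathbf P}N$ times the divergence of one round.

Competitors with $Q_+=Q_-$ are not models. However, replacing $Q_\pm$ by $(1-h)Q_\pm+hP_\pm$ makes them distinct and adds at most $-3\log(1-h)$ to the divergence. Hence, writing $\mathcal L_\gamma$ for the prescribed output law at prior $\gamma$,

$$I(\gamma)\,\mathbb E_{\mathbf P}N\ge\mathrm{KL}(\mathcal L_{\pi'}\|\mathcal L_\gamma).\tag{9}$$

Suppose that $\kappa>0$, and fix $\gamma\ne\pi'$. The interval $B=[\pi'-\sqrt\sigma,\pi'+\sqrt\sigma]$ satisfies $\mathcal L_{\pi'}(B)\to1$ and, for small $\sigma$,

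$$\mathcal L_\gamma(B)\le\exp\Big(-\frac{(|\gamma-\pi'|-\sqrt\sigma)^2}{2\sigma^2}\Big)+\varepsilon .$$

The right-hand side of (9) is at least $\mathcal L_{\pi'}(B)\log(1/\mathcal L_\gamma(B))-\log2$. Thus

$$\liminf_{\sigma\to0}\sigma^2\mathbb EN\ge\frac{\min\{(\gamma-\pi')^2/2,\ \kappa\}}{I(\gamma)},$$

and we take the supremum over $\gamma$.

For $\kappa=0$, take $\gamma=\pi'\pm\sigma$ with the sign given by Lemma 3(i). After centering at $\pi'$ and dividing by $\sigma$, the two output laws converge to $\mathcal N(0,1)$ and $\mathcal N(\pm1,1)$. By lower semicontinuity, the right-hand side of (9) is at least $1/2-o(1)$. Since $I(\gamma)\sim\sigma^2/(2V)$, the claim follows. ∎

### A.5 Lemmas 4 and 5 and their proofs

**Lemma 4.** *In Step 2, $\mathbb E\prod_{i\le L}(1+\mathrm iya_i)=e^{\mathrm iy(t-\theta)}$ for every real $y$.*

*Proof.* Let $T_i=\sum_{j\le i}\beta_jE_j$, which tends to infinity almost surely, and put $Y(u)=\prod_{T_i\le u}(1+\mathrm iya_i)$. Then $|Y|\le e^{\sigma^2y^2/2}$ and

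$$Y(u)-1=\mathrm iy\sum_i\beta_iU_i\,Y(T_{i-1})\,\mathbf 1\{T_i\le u\}.$$

The variable $U_i$ is independent of the other factors in the $i$th term. Given the first $i-1$ steps, $\beta_i\Pr(T_i\le u)$ equals the expected length of $[T_{i-1},T_i)\cap[0,u]$. Hence the series converges absolutely in mean, and

$$\mathbb EY(u)=1+\mathrm iy(t-\theta)\int_0^u\mathbb EY(u')\,du'.$$

Solving this equation and setting $u=1$ proves the lemma. ∎

**Lemma 5.** *For each $\eta\in(0,1)$ there is $a_0>0$ with the following property. Let $a_1,\dots,a_L$ be real, with $|a_i|\le a\le a_0$ and $\sum a_i^2\le1-\eta$. Put $q=\prod_i(1-a_i\frac d{dz})g_1$ and $x=z-\sum a_i$. Then $\int q=1$,*

$$|q(z)|\le C\eta^{-1/2}e^{-x^2/4},\qquad\text{and}\qquad q(z)>0\ \text{ if }\ |x|\le\eta^2/(8a).$$

*Proof.* The two-sided Laplace transform of $q$ is $\hat q(s)=e^{s^2/2}\prod(1+a_is)$. In particular $\int q=1$. For every real $u$, $q(z)$ is a positive absolute constant times

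$$\int e^{-(u+\mathrm iy)z}\,\hat q(u+\mathrm iy)\,dy .$$

For complex $w$ we have $|(1+w)e^{-w}|\le e^{|w|^2/2}$. The integrand therefore has modulus at most $\exp(-ux+u^2-\eta y^2/2)$. Taking $u=x/2$ gives the bound on $|q|$.

For positivity, let $|u|\le\eta/(4a)$ and $\tilde a_i=a_i/(1+a_iu)$. Then $|\tilde a_i|\le2a$ and $\tilde v=\sum\tilde a_i^2\le1-\eta/2$. At the point $z=u+\sum\tilde a_i$, the integral equals the positive number $e^{-uz}\hat q(u)$ times

$$\int e^{-y^2/2}\prod_i(1+\mathrm i\tilde a_iy)\,e^{-\mathrm i\tilde a_iy}\,dy .$$

This integrand is dominated by $e^{-\eta y^2/4}$. For $a|y|\le1/4$ it equals $\exp(-(1-\tilde v)y^2/2+O(a|y|^3))$. As $a\to0$, the integral therefore differs from $\int e^{-(1-\tilde v)y^2/2}dy\ge2$ by $o(1)$, uniformly in $u$, $L$ and the $a_i$. So $q(z)>0$ once $a\le a_0(\eta)$.

Finally, the corresponding value of $x$ is

$$x=u\Big(1-\sum_i\frac{a_i^2}{1+a_iu}\Big),$$

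and the bracket is at least $\eta/2$. By continuity in $u$, these values cover $[-\eta^2/(8a),\eta^2/(8a)]$. ∎
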